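\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step (#1):} \emph{#2}.}

\title[Almost sure failure of approximate controllability]{Almost sure failure of unique continuation and approximate controllability for wave equations with smooth random time-dependent potentials}
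\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Approximate controllability theorems for non-autonomous second order equations usually assume that the linear part is approximately controllable. For the wave equation with a potential and a localized control, this is a unique continuation property. It holds in large time for potentials analytic in time, and the known counterexamples use specially constructed potentials. We show that in space dimension $d\ge2$ failure is typical. For almost every real $V\in C^\infty(\R^{1+d})$, in the sense of prevalence, the operator $\partial_t^2-\Delta+V$ violates unique continuation at every point of every timelike hyperplane. On a bounded cylinder $\T\times\Omega'$, fix a control time and a control region which misses a tube around some circle $\T\times\{y\}$. For almost every potential in a space of smooth functions that are of Gevrey class in $y$, the closure of the reachable positions has infinite codimension. For large times, the controllable potentials nevertheless form a dense $G_\delta$ set. The obstruction persists in the presence of bounded nonlinearities, bounded non-instantaneous impulses, delay and nonlocal conditions.
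\end{abstract}

\maketitle

\section{Introduction}\label{intro}
A control system is approximately controllable if the states that it can reach at a given time are dense in the state space. For semilinear equations, a standard method assumes this property for the linear part, in the form of a resolvent condition, and transfers it to the full system by a fixed point argument \cite{MN}. The method has been applied to non-autonomous second order equations in \cite{KV,MV}. Arora, Singh, Mohan and Dabas \cite{ASMD} considered such equations in Banach spaces, with delay, nonlocal conditions and the non-instantaneous impulses of \cite{HE}. They steer the position only, and call the hypothesis on the linear part (H0). They verify it for a wave equation on the circle with a time-dependent lower order term, assuming that the adjoint of the control operator is injective. That assumption excludes controls which act on a subregion. It is natural to ask whether (H0) holds for such controls, if not for all time-dependent coefficients, then at least for typical ones.

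For $\partial_t^2-\Delta+V$, this is a question of unique continuation. In one space dimension one can exchange space and time, and every bounded potential is admissible. In higher dimensions, the theorem of Tataru \cite{Ta}, Robbiano and Zuily \cite{RZ} and H\"ormander \cite{Ho97} gives unique continuation across timelike surfaces if $V$ is analytic in time. It yields approximate controllability from every nonempty open set in large time \cite{LL}, and it underlies the boundary control method for inverse problems \cite{Be}.

Analyticity cannot simply be dropped. After an example of Kumano-go \cite{Ku}, Alinhac and Baouendi \cite{AB} constructed a smooth complex potential for which uniqueness fails across a timelike hyperplane, and H\"ormander \cite{Ho00} gave Gevrey examples. Recently, Filippas, Laurent and L\'eautaud (see \cite{FLL} and the companion paper described there) and Liao, L\"u, Zhang and Zheng \cite{LLZZ} obtained solutions in bounded domains which vanish on the control region. Their examples reach every Gevrey order larger than one and can satisfy the geometric control condition, and the potentials in \cite{LLZZ} are real. In these constructions the coefficients are built together with one particular solution $\varphi$, in essence by setting $V=-(\partial_t^2-\Delta)\varphi/\varphi$. This suggests that such potentials are exceptional, and in the sense of Baire category they are. We prove that in the sense of measure the opposite is true.

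We consider the system of \cite{ASMD},
\begin{subequations}\label{sys}
\begin{align}
x''(t)&=\mathrm{A}(t)x(t)+\mathrm{B}u(t)+f(t,x_t),\quad t\in\bigcup_{i=0}^N(s_i,t_{i+1}]\subset J=[0,T],\\
x(t)&=\rho_i(t,x(t_i^-)),\quad x'(t)=\rho_i'(t,x(t_i^-)),\quad t\in(t_i,s_i],\ i=1,\dots,N,\\
x(t)&=\phi(t)\ \text{ for }t<0,\quad x(0)=\phi(0)+g(x),\quad x'(0)=x^1+h(x),
\end{align}
\end{subequations}
in the following setting:
\begin{itemize}
\item $\Omega=\T\times\Omega'$, where $\T=\R/2\pi\Z$ and $\Omega'$ is either $\T^n$ or a bounded smooth domain of $\R^n$, $n\ge1$; its points are written $(\xi,y)$, and $d=1+n$;
\item $\X=L^2(\Omega)$ and $\mathrm{A}(t)=\Delta-V(t,\cdot)$, with a smooth real $V$ and with Dirichlet conditions if there is a boundary;
\item $\omega\subset\Omega$ is open and nonempty, $u\in L^2(J;L^2(\omega))$, and $\mathrm{B}$ is extension by zero;
\item $N\ge1$, $0=s_0<t_1\le s_1<\dots<t_N\le s_N<t_{N+1}=T$, and $x_t$ is the history of $x$ over a finite delay interval.
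\end{itemize}
Our main results are the following. ``Almost every'' means outside a Haar null set (Definition \ref{haar}).
\begin{itemize}
\item For almost every $V\in C^\infty(\R^{1+d};\R)$, $d\ge2$, unique continuation fails at every point of every timelike hyperplane. For a given bounded control region and time, it is also true for almost every $V$ that the reachable positions are not dense in $L^2$ of the domain of influence (Theorem \ref{ucp}).
\item Fix $T>0$, and suppose that $\omega$ misses a tube $\T\times\Sigma'$, however thin. For almost every potential in a space $\mathcal V$ of smooth functions that are Gevrey in $y$, the condition (H0) fails with a defect of infinite dimension. For large $T$, it holds on a dense $G_\delta$ subset of the same space (Theorem \ref{lin}).
\item For almost every such potential, no system \eqref{sys} with bounded nonlinearity and bounded impulses is approximately controllable (Theorem \ref{semi}).
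\end{itemize}
In each case, failure is produced with probability one by adding to an arbitrary potential of the class an explicit smooth Gaussian field $W(t,\xi)$ of arbitrarily small variance.

The proof starts from the potential and then looks for the solutions. Waves of very high frequency travelling in the $\xi$ direction hardly spread in $y$. Multiplication by $W$ converts them into low frequency sources. The Fourier coefficients of $W$ form a Gaussian matrix, so every low frequency source can be produced in this way, at a subexponential cost. We use these sources to cancel the part of a wave that would leak into the control region. Reduction to a finite matrix, followed by a random lower bound on its singular values, is a technique from the spectral theory of non-selfadjoint operators \cite{HS,Sj}; see also \cite{SST}. The use of layers accumulating at the edge of the support is classical \cite{AB,Ku}.

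Section \ref{pre} contains the duality argument, the assumptions and the construction of a Green operator. In Section \ref{main} we prove the probabilistic estimate, construct the solutions, and treat the linear and semilinear control problems. Section \ref{appl} gives an example on the two-dimensional torus.

\section{Preliminaries}\label{pre}
We write $P_V=\partial_t^2-\Delta+V$. Potentials are real, while other functions may be complex valued.

\subsection{Evolution operator and resolvent operator}
Let $\mathcal C(t,s)v+\mathcal S(t,s)w$ be the solution of $x''=\mathrm A(t)x$ with $x(s)=v$ and $x'(s)=w$. The operators $\mathcal C(t,s)$ and $\mathcal S(t,s)$ are bounded on $\X$, uniformly for $t,s\in J$ (cf.\ \cite{HR}). As in \cite{ASMD}, put
\[
\mathrm L_Tu=\int_0^T\mathcal S(T,t)\mathrm Bu(t)\,\mathrm dt,\qquad \Psi_0^T=\mathrm L_T\mathrm L_T^*,\qquad \mathrm R(\lambda,\Psi_0^T)=(\lambda I+\Psi_0^T)^{-1}.
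\]
The condition under study is
\begin{itemize}
\item[(H0)] $\lambda\mathrm R(\lambda,\Psi_0^T)z\to0$ as $\lambda\downarrow0$, for every $z\in\X$.
\end{itemize}
By the spectral theorem, the limit is the orthogonal projection of $z$ onto
\[
\mathcal N_T(V):=\ker\Psi_0^T=(\ran\mathrm L_T)^\perp.
\]
Thus (H0) means that $\mathcal N_T(V)=\{0\}$, that is, the reachable positions of the linear system are dense.

\begin{lem}\label{dual}
\begin{itemize}
\item[(i)] $\mathcal N_T(V)$ consists of the functions $\overline{\partial_t\varphi(T)}$, where $\varphi$ is a finite energy solution of $\varphi''=\mathrm A(t)\varphi$ such that $\varphi(T)=0$ and $\varphi=0$ on $J\times\omega$.
\item[(ii)] For the uniform norm on potentials, the function $V\mapsto\dim\mathcal N_T(V)$ is Borel, and its zero set is a $G_\delta$ set.
\end{itemize}
\end{lem}
\begin{proof}
Let $x$ solve $x''=\mathrm A(t)x+\mathrm Bu$ with zero initial data, and let $\varphi$ be a finite energy solution of the homogeneous equation with $\varphi(T)=0$. Integrating the derivative of $\int_\Omega(x'\varphi-x\varphi')$ over $J$, we get
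\begin{equation}\label{green}
\int_\Omega(\mathrm L_Tu)\,\partial_t\varphi(T)=-\int_0^T\!\!\int_\omega u\varphi .
\end{equation}
Since $\partial_t\varphi(T)\in\X$ can be prescribed freely, (i) follows. By the energy estimate, $\mathrm L_Tu$ is continuous in $V$. Hence $\dist(z,\ran\mathrm L_T)$ is upper semicontinuous in $V$ for each $z$. For an orthonormal basis $(z_i)$ of $\X$ we have $\dim\mathcal N_T(V)=\sum_i\dist(z_i,\ran\mathrm L_T)^2$, which gives (ii).
\end{proof}

We recall a consequence of the Tataru--Robbiano--Zuily--H\"ormander theorem. Put $T_0=2\sup_\Omega\dist(\cdot,\omega)$, with the intrinsic distance of $\Omega$.

\begin{thm}[Theorem 6.1, \cite{LL}]\label{tataru}
Let $V$ be a polynomial in $t$ with coefficients in $C^\infty(\overline\Omega)$, and let $T>T_0$. Then a finite energy solution of $\varphi''=\mathrm A(t)\varphi$ which vanishes on $J\times\omega$ is zero.
\end{thm}

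\subsection{Random potentials and assumptions}
\begin{Def}[\cite{Ch}; see also \cite{HSY}]\label{haar}
A subset of a separable Fr\'echet space $\mathcal V$ is \emph{Haar null} if it is contained in a universally measurable set $\mathcal M$ for which there is a random element $W$ of $\mathcal V$ with
\[
\mathbb P(V_0+W\in\mathcal M)=0\quad\text{for every }V_0\in\mathcal V.
\]
A property holds for \emph{almost every} $V$, or is \emph{prevalent}, if it holds outside a Haar null set.
\end{Def}
Countable unions of Haar null sets are Haar null, and in finite dimensions the Haar null sets are the Lebesgue null sets \cite{Ch}.

Fix an integer $q>T$. Let $(g_k)_{k\in\Z^2}$ be independent standard complex Gaussian variables, and put
\begin{equation}\label{W}
e_k(t,\xi)=e^{i(k_1t/q+k_2\xi)},\qquad W(t,\xi)=\re\sum_{k\in\Z^2}\sigma_kg_ke_k(t,\xi).
\end{equation}

\begin{Ass}\leavevmode
\begin{itemize}
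\item[(H1)] The numbers $\sigma_k$ are positive. As $|k|\to\infty$, we have $\sigma_k=O(|k|^{-s})$ for every $s$, and $\log(1/\sigma_k)=O(|k|^\theta)$ for every $\theta>0$.
\item[(H2)] There is an open cube $\Sigma'\subset\Omega'$ such that $(\T\times\Sigma')\cap\omega=\emptyset$.
\item[(H3)] The maps $\rho_N$ and $\rho_N'$ are bounded, and $\norm{f(t,\cdot)}_\X\le k_f(t)$ for some $k_f\in L^1(J)$.
\end{itemize}
\end{Ass}
For instance, (H1) holds for $\sigma_k=\delta\exp(-\log^2(2+|k|))$ with any $\delta>0$. Under (H1),
\begin{equation}\label{mom}
\mathbb E\norm W_{C^s}\le C_s\sum_k\sigma_k(1+|k|)^s<\infty,
\end{equation}
so $W$ is almost surely smooth. The bounds in (H3) are among the assumptions of \cite{ASMD}.

\begin{Def}
A smooth function $V$ is \emph{Gevrey in $y$} on an open set $\Sigma$ if there is $\tau\ge1$ with the following property. For every multi-index $\alpha$ there is $C$ such that
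\[
|\partial_{t,\xi}^\alpha\partial_y^\beta V|\le C^{1+|\beta|}(|\beta|!)^\tau\quad\text{on }J\times\T\times\Sigma,\text{ for all }\beta.
\]
\end{Def}
Let $\mathcal G$ be any separable Banach space of real smooth functions on $\overline{\Omega'}$ which contains the constants and satisfies $\sup|\partial^\beta b|\le C^{1+|\beta|}(|\beta|!)^\tau\norm b_{\mathcal G}$ for some $C$ and $\tau$. Examples are $\mathcal G=\R$ and the closure of the trigonometric polynomials in a Gevrey norm of order $\tau>1$. On the cylinder we use the space of potentials
\[
\mathcal V=C^\infty(J\times\T;\mathcal G).
\]
Its elements are Gevrey in $y$, and $W$ is a random element of it.

\subsection{A Green operator}
In this subsection and in Lemma \ref{key} we also allow $n=0$. In that case there is no variable $y$, and all terms and factors containing $p$ are to be omitted. Let $Q=(0,T)\times\T^{1+n}$, and consider functions with values in $\C^m$. For integers $s\ge0$, we write $\norm\cdot_s$ for the norm of $L^2(J;H^s(\T^{1+n}))$, and $\norm\cdot=\norm\cdot_0$. We give the space
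\[
\E_s=\{v\in C(J;H^{s+1})\cap C^1(J;H^s):v(T)=0\}
\]
its natural norm. Note that no condition is imposed at $t=0$, or on $\partial_tv(T)$.

\begin{lem}\label{free}
Let $p\ge1$ be a smooth function of $y_1\in\T$. The operator $\mathcal L=\partial_t^2-\Delta+1-2p\partial_{y_1}$ has a linear right inverse $E_p:L^2(Q)\to\E_0$ such that
\begin{align}
\norm{E_ph}_{\E_s}&\le C_s\norm p_{C^s}^{2s+1}\norm h_s,\label{E1}\\
\norm{E_p(e_\nu b)}&\le C\norm p_\infty^2|\nu|^{-1}\norm b_{H^2(Q)},\qquad\nu\in\Z^2\setminus\{0\}.\label{E2}
\end{align}
The constants do not depend on $p$ or $m$.
\end{lem}
\begin{proof}
Let $\kappa\in\Z^{1+n}$ be the spatial frequency, $\eta_1$ its component dual to $y_1$, and $\langle\kappa\rangle=(1+|\kappa|^2)^{1/2}$. Put $\varsigma=-1$ if $\eta_1<0$, and $\varsigma=1$ otherwise. In the variable $r=T-t$, let $E$ act on the $\kappa$-th Fourier coefficient by the integral kernel
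\[
-\langle\kappa\rangle^{-1}\sin\big(\langle\kappa\rangle\min(r,r')\big)\exp\big(-i\varsigma\langle\kappa\rangle\max(r,r')\big),\qquad r,r'\in(0,T).
\]
This is a Green function of $\partial_r^2+\langle\kappa\rangle^2$ which vanishes at $r=0$. It is bounded by $\langle\kappa\rangle^{-1}$, and its $r$-derivative is bounded by $1$. Hence $(\partial_t^2-\Delta+1)E=I$ and $\norm{Eh}_{\E_s}\le C_s\norm h_s$. The adjoint $E^*$ has the conjugate kernel and satisfies the same bounds.

Integration by parts in $t$ or in $\xi$ gives $|\int_Qe_\nu F|\le C|\nu|^{-1}\norm F_{W^{1,1}(Q)}$, the boundary terms being controlled by the trace inequality. With $F=b\cdot\overline{E^*h}$, this yields
\begin{equation}\label{E3}
\norm{E(e_\nu b)}\le C|\nu|^{-1}\norm b_{H^1(Q)}.
\end{equation}
If $n=0$, we take $E_p=E$.

Let $n\ge1$. The kernel is symmetric, and its imaginary part is $\varsigma\langle\kappa\rangle^{-1}\sin(\langle\kappa\rangle r)\sin(\langle\kappa\rangle r')$. If $h_\kappa$ are the normalized Fourier coefficients of $h$, it follows that
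\[
\re\langle\partial_{y_1}Eh,h\rangle=-\sum_\kappa\frac{|\eta_1|}{\langle\kappa\rangle}\Big|\int_0^T\sin(\langle\kappa\rangle r)h_\kappa(r)\,\mathrm dr\Big|^2\le0.
\]
So the bounded operator $(2p)^{-1}-\partial_{y_1}E$ is coercive on $L^2(Q)$, with constant $(2\norm p_\infty)^{-1}$. Put $X=2p\partial_{y_1}E$. By the Lax--Milgram lemma, $I-X$ is invertible and $\norm{(I-X)^{-1}}\le\norm p_\infty$. Since $\mathcal LE=I-X$, the operator $E_p=E(I-X)^{-1}$ is a right inverse of $\mathcal L$.

The operator $\partial_{y_1}E$ commutes with spatial translations. If $(I-X)h=h_0$, difference quotients and the Leibniz rule therefore give
\[
\norm h_s\le C_s\norm p_\infty\big(\norm{h_0}_s+\norm p_{C^s}\norm h_{s-1}\big),\qquad s\ge1,
\]
and \eqref{E1} follows by induction. Finally, $E_p=E+2E_p\,p\,E\partial_{y_1}$. Applying \eqref{E3} to $b$ and to $\partial_{y_1}b$, we obtain \eqref{E2}.
\end{proof}

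We shall also use the standing waves
\begin{equation}\label{waves}
w_\ell=2ie^{-i\ell(\xi+T)}\sin\big(\ell(T-t)\big)=e_{-\ell\zeta}-e^{-2i\ell T}e_{-\ell\zeta'},\qquad\ell=1,2,\dots,
\end{equation}
where $\zeta=(q,1)$ and $\zeta'=(-q,1)$. They satisfy $(\partial_t^2-\partial_\xi^2)w_\ell=0$ and $w_\ell(T)=0$.

\section{Lack of Approximate Controllability of the Non-Autonomous System}\label{main}
Throughout this section, $R$ runs over the numbers $2^j$, $j\ge1$.

\subsection{A right inverse of subexponential norm}
The next lemma is the core of the paper. It allows coefficients as large as any power of $R$, and yet the exponential factor in its conclusion is always $e^{\sqrt R}$. Matrices are measured in the operator norm.

\begin{lem}\label{key}
Assume {\rm(H1)} and let $n\ge0$. For each $R$, let an integer $m_R\ge1$, a smooth complex $m_R\times m_R$ matrix function $Z_R$ on $\overline Q$, and a smooth function $p_R\ge1$ of $y_1$ be given. Suppose that they are not random, and that for every $s$ there is $C_s$ with
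\[
m_R+\norm{Z_R}_{C^s}+\norm{p_R}_{C^s}\le R^{C_s}\quad\text{for all }R.
\]
Put $M_R=\partial_t^2-\Delta-2p_R\partial_{y_1}+Z_R+W$. Then, almost surely, there are $R_0$ and constants $C'_s$ such that for every $R\ge R_0$ the operator $M_R$ has a linear right inverse $G_R:L^2(Q)\to\E_0$ with
\begin{equation}\label{cost}
\norm{G_RF}_{\E_s}\le R^{C'_s}e^{\sqrt R}\norm F_s,\qquad s=0,1,2,\dots.
\end{equation}
\end{lem}
\begin{proof}
Put $\varepsilon=e^{-\sqrt R}$, $\Lambda=R^{c_1}$ and $K=R^{c_2}$. The integers $c_2>c_1\ge1$ will be fixed in Steps (2) and (4), and $R$ is large. In Steps (1)--(4), the constants $C$ are not random and depend neither on $R$ nor on $c_2$.

Let $\mathcal I=\{k\in\Z^2:|k|_\infty\le\Lambda\}$. Let $Y$ be the space of $\C^{m_R}$-valued trigonometric polynomials in $y$ of degree at most $\Lambda$ in each variable. Set
\[
\mathcal F=\Big\{\sum_{k\in\mathcal I}e_kb_k:b_k\in Y\Big\},\qquad\Big|\sum_ke_kb_k\Big|_{\mathcal F}^2=\sum_k\norm{b_k}^2_{L^2(\T^n)}.
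\]
Let $D=\dim\mathcal F$ and $L=2D^3$, so that $R\le D\le R^C$.

\step{1}{Splitting off a small independent part of $W$}
The frequencies $\nu=k+\mu K\zeta$, with $k\in\mathcal I$ and $1\le\mu\le L$, are distinct and bounded by a power of $R$. By (H1), they satisfy $\vartheta_\nu:=\varepsilon/\sigma_\nu\le1$ when $R$ is large. Enlarge the probability space by an independent copy $(\tilde g_\nu)$ of $(g_\nu)$, and for these frequencies put
\[
\gamma_{k\mu}=\vartheta_\nu g_\nu+\sqrt{1-\vartheta_\nu^2}\,\tilde g_\nu,\qquad g'_\nu=\sqrt{1-\vartheta_\nu^2}\,g_\nu-\vartheta_\nu\tilde g_\nu.
\]
These are independent standard complex Gaussian variables, and $\sigma_\nu g_\nu=\varepsilon\gamma_{k\mu}+\sigma_\nu\sqrt{1-\vartheta_\nu^2}\,g'_\nu$. Thus
\[
W=W'+W'',\qquad W''=\varepsilon\re\sum_{k\in\mathcal I}\sum_{\mu=1}^L\gamma_{k\mu}e_{k+\mu K\zeta}.
\]
Here $W'$ is independent of the matrix $\gamma=(\gamma_{k\mu})$, and it has the form \eqref{W} with coefficients not larger than $\sigma_k$. By \eqref{mom} and Markov's inequality, outside an event of probability $C/R$ we have
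\begin{equation}\label{good}
\norm{W'}_{C^2}\le R,\qquad\sum_{k,\mu}|\gamma_{k\mu}|\le D^2L,\qquad\text{and so}\qquad\norm{W''}_\infty\le\varepsilon R^C.
\end{equation}

\step{2}{Inversion modulo $\mathcal F$}
Given $h\in L^2(Q)$, reflect it evenly across $t=0$ and $t=T$, and multiply it by a fixed function in $C_c^\infty(-T,2T)$ equal to $1$ on $J$. Expand the result in a Fourier series of period $2\pi q$ in $t$, and let $\Pi h$ be the part of the series which lies in $\mathcal F$. Then, with $C$ independent of $\Lambda$,
\[
\norm{\Pi h}+|\Pi h|_{\mathcal F}\le C\norm h,\qquad\norm{h-\Pi h}\le C\Lambda^{-1}\norm h_{H^1(Q)}.
\]
Apply Lemma \ref{free} with $p=p_R$, and write
\[
M'=M_R-W''=\mathcal L+Z',\qquad Z'=Z_R-1+W'.
\]
Assume that $\norm{W'}_{C^2}\le R$. Then $\norm{Z'E_ph}_{H^1(Q)}\le R^C\norm h$, with $C$ independent of $c_1$. We fix $c_1$ so large that this implies $\norm{(I-\Pi)Z'E_p}\le1/2$, and define
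\[
G'=E_p\big(I+(I-\Pi)Z'E_p\big)^{-1},\qquad\Gamma=-\Pi Z'G':L^2(Q)\to\mathcal F.
\]
These operators depend on $W'$ but not on $\gamma$. Since $M'E_p=I+Z'E_p$ and $G'=E_p-G'(I-\Pi)Z'E_p$, we have
\begin{equation}\label{par}
M'G'=I-\Gamma,\qquad\norm{G'h}+|\Gamma h|_{\mathcal F}\le R^C\norm{E_ph}.
\end{equation}
In particular, \eqref{E2} gives
\begin{equation}\label{osc}
\norm{G'(e_\nu b)}+\norm{\Gamma(e_\nu b)}\le R^C|\nu|^{-1}\norm b_{H^2(Q)}.
\end{equation}

\step{3}{Choice of the high frequency waves}
Let $\mathcal Z$ be the space of those $c\in\C^L$ for which
\[
\Gamma M'\Big(\sum_{\mu=1}^Lc_\mu w_{\mu K}\,b\Big)=0\quad\text{for all }b\in Y.
\]
These are at most $D\dim Y\le D^2$ linear conditions, so $L':=\dim\mathcal Z\ge D^3$. The space $\mathcal Z$ is a measurable function of $W'$. Conditionally on $W'$, the restriction of $\gamma:\C^L\to\C^{\mathcal I}$ to $\mathcal Z$ is therefore given, in an orthonormal basis, by an $|\mathcal I|\times L'$ matrix $\gamma_0$ with independent standard complex Gaussian entries. In the Hilbert--Schmidt norm,
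\[
\mathbb E\,\norm{\gamma_0\gamma_0^*/L'-I}_{HS}^2=|\mathcal I|^2/L'\le1/D.
\]
Outside an event of probability $4/D$ we thus have $\gamma_0\gamma_0^*\ge L'/2\ge1$, and there are vectors $c^k\in\mathcal Z$, $k\in\mathcal I$, with
\begin{equation}\label{ck}
|c^k|\le1,\qquad\sum_{\mu=1}^L\gamma_{k'\mu}c^k_\mu=\delta_{kk'}.
\end{equation}
The probability that \eqref{good} or \eqref{ck} fails is at most $C/R$, which is summable over $R=2^j$. By the Borel--Cantelli lemma, almost surely both hold for all large $R$. By Fubini's theorem, for almost every $(g_\nu)$ this happens for some choice of $(\tilde g_\nu)$. We fix such a sample, with $W$ smooth.

\step{4}{Construction of the right inverse}
Let $F\in L^2(Q)$ and write $\Gamma F=\sum_ke_kb_k$, so that $\norm{b_k}_{L^2}\le R^C\norm F$. Put
\begin{equation}\label{w}
w=\frac2\varepsilon\sum_{k\in\mathcal I}\sum_{\mu=1}^Lc^k_\mu w_{\mu K}\,b_k,\qquad r=W''w-\Gamma F.
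\end{equation}
Since $c^k\in\mathcal Z$, we have $\Gamma M'w=0$.

Expand the product $W''w$ by means of \eqref{waves}. The terms in which $e_{k'+\mu K\zeta}$ is multiplied by $e_{-\mu K\zeta}$, with the same $\mu$, add up to $\Gamma F$ by \eqref{ck}. Since $\zeta$ and $\zeta'$ are linearly independent, every other term has a frequency $\pm k'+K\nu'$ with $\nu'\in\Z^2\setminus\{0\}$. Hence $r$ is a sum of at most $R^C$ terms $e_\nu b$, with $|\nu|\ge K/2$ and $\norm b_{H^2(Q)}\le R^C\norm F$. The same is true of $\varepsilon M'w$, because
\[
M'(w_{\mu K}b_k)=w_{\mu K}\big(-\Delta_y-2p_R\partial_{y_1}+Z_R+W'\big)b_k.
\]
From \eqref{osc} we obtain
\begin{equation}\label{small}
\norm{G'r}+\norm{\Gamma r}+\varepsilon\norm{G'M'w}\le R^CK^{-1}\norm F.
\end{equation}

Now define a linear operator $\tilde G$ by
\[
\tilde GF=w+G'(F-M'w-r).
\]
By \eqref{par} and the identity $\Gamma M'w=0$, we have $M'\tilde GF=F-\Gamma F-r+\Gamma r$. Adding $W''\tilde GF$ and using $W''w=\Gamma F+r$, we find
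\[
M_R\tilde GF=F+\Gamma r+W''G'(F-M'w-r).
\]
By \eqref{good}, \eqref{par} and \eqref{small}, this gives
\[
\norm{M_R\tilde GF-F}\le R^C(K^{-1}+\varepsilon)\norm F.
\]
As $C$ does not depend on $c_2$, we may fix $c_2>\max(C,c_1)$. Then $\norm{M_R\tilde G-I}\le1/2$ for large $R$, and $G_R=\tilde G(M_R\tilde G)^{-1}$ is a right inverse of $M_R$.

\step{5}{Estimates in all norms}
By construction, $G_RF=w+E_ph$, where $w$ is given by \eqref{w} for the datum $(M_R\tilde G)^{-1}F$, and $\norm h\le R^C\varepsilon^{-1}\norm F$. The function $w$ vanishes at $t=T$ and its frequencies are bounded by a power of $R$. Thus $\norm w_{C^s}\le R^{C_s}\varepsilon^{-1}\norm F$ for every $s$. The equation $M_RG_RF=F$ reads
\[
h=F-M_Rw-(Z_R-1+W)E_ph.
\]
By \eqref{E1}, the operator $E_p$ gains one spatial derivative. Therefore
\[
\norm h_s\le\norm F_s+R^{C_s}\big(\varepsilon^{-1}\norm F+\norm h_{s-1}\big),\qquad s\ge1,
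\]
where $C_s$ may now depend on $\norm W_{C^s}$. Induction on $s$ and \eqref{E1} yield \eqref{cost}.
\end{proof}

\subsection{Failure of unique continuation}
Put $\Omega_0=\T\times(-\pi,\pi)^n$, with $n\ge1$. In the next theorem and its proof, the norms of $\E_s$ are taken over $\Omega_0$.

\begin{thm}\label{inv}
Assume {\rm(H1)}, let $V_0\in C^\infty(J\times\T^{1+n})$, and put $V=V_0+W$. Suppose that either
\begin{itemize}
\item[(a)] $\Sigma=\{y\in(-\pi,\pi)^n:y_1>0\}$, or
\item[(b)] $\Sigma$ is an open cube with closure in $(-\pi,\pi)^n$, and $V_0$ is Gevrey in $y$ on $\T^n$.
\end{itemize}
Let $a=a(y)\in C_c^\infty(\Sigma)$ be of Gevrey order $2$. Then, almost surely, there are functions $\varphi_\ell\in C^\infty(J\times\Omega_0)$, $\ell\ge1$, such that
\[
P_V\varphi_\ell=0,\qquad\varphi_\ell(T)=0,\qquad\varphi_\ell=0\ \text{ for }y\notin\Sigma,\qquad\sup_\ell\norm{\varphi_\ell-aw_\ell}_{\E_0}<\infty.
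\]
In particular,
\begin{equation}\label{asym}
\ell^{-1}\partial_t\varphi_\ell=-2ie^{-i\ell(\xi+T)}\cos\big(\ell(T-t)\big)a(y)+O(\ell^{-1})\quad\text{in }C(J;L^2(\Omega_0)).
\end{equation}
\end{thm}
\begin{proof}
The error made by $aw_\ell$ is $F=P_V(aw_\ell)=w_\ell(Va-\Delta_ya)$. We remove it by corrections which vanish for $y\notin\Sigma$.

\step{1}{The iteration}
Starting from $F_{R_0}=F$, we shall construct functions $F_R$ and $z_R$, for $R\ge R_0$, such that $z_R=0$ for $y\notin\Sigma$ and
\begin{equation}\label{it}
\begin{gathered}
P_Vz_R=F_R-F_{2R},\\
\norm{z_R}_{\E_s}\le R^{C_s}e^{\sqrt R}\norm{F_R}_{s,R},\qquad\norm{F_{2R}}_{s,2R}\le R^{C_s}e^{\sqrt R-R}\norm{F_R}_{s,R}
\end{gathered}
\end{equation}
for all $s$, with $R_0$ and $C_s$ independent of $\ell$. The norms $\norm\cdot_{s,R}$ will dominate the $L^2$ norm. Moreover, $\norm F_{s,R_0}$ will be finite, and bounded in $\ell$ when $s=0$.

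This is sufficient. Indeed, for each $s$ we have $R^{C_s}e^{\sqrt R-R}\le e^{-R/2}$ for all but finitely many $R$. Hence $\norm{F_{2R}}_{s,2R}\le C_s'e^{-R/2}\norm F_{s,R_0}$. So $z=\sum_{R\ge R_0}z_R$ converges in every $\E_s$, solves $P_Vz=F$, and is bounded in $\E_0$ uniformly in $\ell$. The equation shows that $z$ is also smooth in $t$. We take $\varphi_\ell=aw_\ell-z$.

\step{2}{Case {\rm(a)}}
Here $\norm\cdot_{s,R}=\norm\cdot_s$. Choose $0\le\beta\in C_c^\infty(3/4,1)$ with $\int\beta=1$, and a smooth $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. For $|y_1|\le\pi$, put
\[
p_R(y_1)=1+R^2\beta(Ry_1),\qquad\psi(y_1)=-\int_{y_1}^\pi p_R,\qquad Z_R=V_0-p_R^2-p_R'.
\]
The functions $p_R$ and $Z_R$ are smooth on the torus, although $\psi$ is not periodic. Lemma \ref{key} applies with $m_R=1$, and $P_V(e^\psi v)=e^\psi M_Rv$ for $|y_1|<\pi$. Note that
\[
\psi\le0,\qquad\psi=y_1-\pi\ \text{ for }y_1\ge1/R,\qquad\psi\le-R\ \text{ for }y_1\le3/(4R).
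\]
Increase $R_0$ so that $y_1\ge1/R_0$ on $\supp a$. Suppose that $F_R$ is supported in a compact subset of $\{1/R\le y_1<\pi\}$. Then $e^{-\psi}F_R=e^{\pi-y_1}F_R$ is a function on the torus, and $\norm{e^{-\psi}F_R}_s\le C_s\norm{F_R}_s$. Define
\[
v=G_R(e^{-\psi}F_R),\qquad z_R=\chi(Ry_1)e^\psi v,\qquad F_{2R}=[\Delta,\chi(Ry_1)](e^\psi v).
\]
Then $P_Vz_R=F_R-F_{2R}$. The function $F_{2R}$ is supported in $\{1/(2R)\le y_1\le3/(4R)\}$, where $e^\psi\le e^{-R}$. The commutator has order one, and $|\partial_{y_1}^se^\psi|\le R^{C_s}e^\psi$. Thus \eqref{cost} gives \eqref{it}.

\step{3}{Case {\rm(b)}}
A weight adapted to a cube cannot be monotone in $y_1$. We therefore truncate the frequencies in $y$ and use Lemma \ref{key} for a system in the variables $(t,\xi)$.

Let $\tau$ be the Gevrey order of $V_0$, and fix $0<\alpha<\min(1/\tau,1/4)$. For a function $b$ on $\T^n$ with Fourier coefficients $\hat b(\eta)$, put
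\[
\norm b_{\mathcal A}=\sum_\eta e^{|\eta|^\alpha}|\hat b(\eta)|,\qquad\norm b_{\mathcal Y_j}^2=(2\pi)^n\sum_\eta e^{2|\eta|^\alpha/j}|\hat b(\eta)|^2,\qquad j\ge1.
\]
Since $|\eta|^\alpha$ is subadditive, $\mathcal A$ is a Banach algebra, and multiplication by $b$ has norm at most $\norm b_{\mathcal A}$ on each $\mathcal Y_j$. A function of Gevrey order $\tau$ has Fourier coefficients $O(e^{-c|\eta|^{1/\tau}})$. So $a$ and $\Delta_ya$ belong to $\mathcal A$, and each derivative of $V_0$ in $(t,\xi)$ is bounded in $\mathcal A$. For $R=2^j$, let $\norm\cdot_{s,R}$ be the norm of $L^2(J;H^s(\T;\mathcal Y_j))$. Then $F$ has the properties required in Step (1).

Choose open cubes $\Sigma_1\subset\Sigma_2\subset\dots\subset\Sigma$ with $\supp a\subset\Sigma_1$ and $\dist(\Sigma_i,\partial\Sigma_{i+1})\ge ci^{-2}$. Convolving the indicator of an intermediate cube with a rescaled Gevrey bump function, we obtain $\chi_i\in C_c^\infty(\Sigma_{i+1})$ such that
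\[
0\le\chi_i\le1,\qquad\chi_i=1\text{ on }\Sigma_i,\qquad|\partial^\beta\chi_i|\le C(Ci^2)^{|\beta|}(|\beta|!)^2.
\]
Hence $|\hat\chi_i(\eta)|\le Ce^{-c|\eta|^{1/2}/i}$. Since $|\eta|^{1/4}\le c|\eta|^{1/2}/(2i)+i/(2c)$, we get $\norm{\partial^\beta\chi_i}_{\mathcal A}\le e^{Ci}$ for $|\beta|\le2$. Thus there is $C_0$ such that, for $R=2^j$,
\begin{equation}\label{chi}
\norm{\partial^\beta\chi_i}_{\mathcal A}\le R^{C_0},\qquad|\beta|\le2,\quad i\le2j+1.
\end{equation}
Let $\psi=R(\chi_{2j}-1)$, and let $\pi_R$ be the projection onto the frequencies with $|\eta|^\alpha\le R^{C_0+4}$. By \eqref{chi} and the inequality $j(j+1)\le R^2/2$,
\begin{equation}\label{tail}
\norm{e^\psi}_{\mathcal A}\le\exp(R^{C_0+2}),\qquad\norm{I-\pi_R}_{\mathcal Y_j\to\mathcal Y_{j+1}}\le\exp(-2R^{C_0+2}).
\end{equation}
Put
\[
\mathcal B=e^{-\psi}(-\Delta_y+V_0)e^\psi=-\Delta_y-2\nabla\psi\cdot\nabla_y-|\nabla\psi|^2-\Delta_y\psi+V_0.
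\]
By \eqref{chi}, the operator $\mathcal B\pi_R$ and each of its derivatives in $(t,\xi)$ are bounded on $\mathcal Y_j$ by a power of $R$. Identify $\ran\pi_R$, with the norm of $\mathcal Y_j$, isometrically with $\C^{m_R}$. Then $m_R\le R^C$, and Lemma \ref{key} applies in its version without the variable $y$, with $Z_R=\pi_R\mathcal B|_{\ran\pi_R}$.

Suppose that $F_R=0$ for $y\notin\Sigma_{2j}$, as is the case for $R=R_0$. Define
\[
v=G_R\pi_RF_R,\qquad z_R=\chi_{2j+1}e^\psi v.
\]
Since $W$ does not depend on $y$, and $\psi=0$ on $\Sigma_{2j}$, we have
\[
P_V(e^\psi v)=F_R+e^\psi(I-\pi_R)(\mathcal Bv-F_R).
\]
Moreover, $\psi=-R$ near $\supp\nabla\chi_{2j+1}$. Hence $P_Vz_R=F_R-F_{2R}$, where
\[
F_{2R}=e^{-R}[\Delta_y,\chi_{2j+1}]v-\chi_{2j+1}e^\psi(I-\pi_R)(\mathcal Bv-F_R).
\]
This function vanishes for $y\notin\Sigma_{2j+2}$. Each $y$-derivative of $v$ costs at most a fixed power of $R$, because $v=\pi_Rv$. The bound for $F_{2R}$ in \eqref{it} now follows from \eqref{cost}, \eqref{chi} and \eqref{tail}. The bound for $z_R$ follows from \eqref{cost}, since $\psi\le0$ and the $C^s$ norms of $\psi$ and $\chi_{2j+1}$ are bounded by powers of $R$.
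\end{proof}

Case (a) places no restriction on the smooth potential $V_0$. It leads to our first main result.

\begin{thm}\label{ucp}
Let $d\ge2$.
\begin{itemize}
\item[(i)] Almost every $V\in C^\infty(\R^{1+d};\R)$ has the following property. For every open convex set $\mathcal O\subset\R^{1+d}$ containing a timelike line, and every open ball $U\subset\R^{1+d}$, there is a real $\varphi\in C^\infty(U)$ with
\[
P_V\varphi=0\ \text{ in }U,\qquad\supp\varphi=U\setminus\mathcal O.
\]
In particular, unique continuation fails at every point of every timelike hyperplane, from either side.
\item[(ii)] Let $\omega\subset\R^d$ be a nonempty bounded open set, $T>0$, and $\omega_T=\{\dist(\cdot,\omega)<T\}$. Consider the equation $P_Vx=\mathbf 1_\omega u$ in $J\times\R^d$, with zero initial data and $u\in L^2(J\times\omega)$. For almost every $V\in C^\infty(\R^{1+d};\R)$, the closure of the set of positions $x(T)$ has infinite codimension in $L^2(\omega_T)$.
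\end{itemize}
\end{thm}
\begin{proof}
Poincar\'e transformations and dilations turn $P_V$ into a constant multiple of some $P_{\tilde V}$. The map $V\mapsto\tilde V$ is a linear automorphism of $C^\infty(\R^{1+d};\R)$, so it preserves Haar null sets.

\step{1}{One half-space}
Fix an open half-space $H$ with timelike boundary, and open balls $U$ and $B\subset U\cap H$. Let $\mathcal M(U,H,B)$ be the set of those $V$ for which $P_V\varphi=0$ has a real solution in $C^\infty(U)$ which vanishes outside $H$ and is not identically zero on $B$. This set is the projection of a Borel subset of a product of Polish spaces. It is therefore universally measurable.

After a change of variables as above, $H=\{y_1>0\}$ and $\overline U\subset(0,1)\times(-1,1)^d$. Any smooth $V_0$ agrees on $U$ with a smooth function which is $2\pi$-periodic in space. Apply Theorem \ref{inv}(a) with $T=1$ and with a profile $a$ which is not identically zero on $B$. By \eqref{asym},
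\[
\ell^{-2}\norm{\partial_t\varphi_\ell}_{L^2(B)}^2\to2\norm a_{L^2(B)}^2>0.
\]
Taking the real or the imaginary part of $\varphi_\ell$ for a large $\ell$, we see that $V_0+W\in\mathcal M(U,H,B)$ almost surely. Thus the complement of $\mathcal M(U,H,B)$ is Haar null.

\step{2}{Proof of {\rm(i)}}
Almost every $V$ belongs to all the sets $\mathcal M(U,H,B)$ with rational parameters. Fix such a $V$, and let $\mathcal O$ and $U$ be as in (i). Let $\mathcal X$ be the Fr\'echet space of real smooth solutions in $U$ which vanish on $U\cap\mathcal O$.

Let $B\subset U\setminus\overline{\mathcal O}$ be a ball. There is an affine function $l$ which is positive at the centre of $B$ and satisfies $\sup_{\mathcal O}l<0$. It is bounded above on a timelike line, and so it is constant on that line. Hence the hyperplane $\{l=0\}$ is timelike. After a small perturbation, $l$ has rational coefficients, the hyperplane is still timelike, and $l$ is still positive at the centre of $B$ and negative on $U\cap\mathcal O$. Take $H=\{l>0\}$, a rational ball containing $U$, and a rational ball inside $B\cap H$. The choice of $V$ then provides an element of $\mathcal X$ which is not identically zero on $B$.

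Thus the elements of $\mathcal X$ which vanish on $B$ form a proper closed subspace. By Baire's theorem, some $\varphi\in\mathcal X$ vanishes identically on no rational ball in $U\setminus\overline{\mathcal O}$. An open convex set is the interior of its closure, so $\supp\varphi=U\setminus\mathcal O$.

\step{3}{Proof of {\rm(ii)}}
After a translation and a dilation, $\sup_\omega y_1=0$ and $\overline{\omega_T}\subset(-1,1)^d$. By finite speed of propagation, $x(t)$ is supported in $\overline{\omega_T}$. So we may again take $V_0$ periodic in space. The set $\omega_T$ meets $\{y_1>0\}$, and we apply Theorem \ref{inv}(a) with a profile $a$ which is not identically zero on $\omega_T$. The identity \eqref{green} gives $\int x(T)\partial_t\varphi_\ell(T)=0$ for every control. By \eqref{asym}, the functions $\ell^{-1}\partial_t\varphi_\ell(T)$ tend to zero weakly, but not strongly, in $L^2(\omega_T)$. Their span is therefore infinite-dimensional. This holds almost surely for $V_0+W$, for every $V_0$. The codimension is a Borel function of $V$, by the proof of Lemma \ref{dual}(ii), and (ii) follows.
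\end{proof}

\begin{rem}
For time-independent potentials, the positions in Theorem \ref{ucp}(ii) are dense in $L^2(\omega_T)$, by Tataru's theorem. This density is the starting point of the boundary control method \cite{Be}.
\end{rem}

\subsection{Linear control problem}
We return to the cylinder $\Omega=\T\times\Omega'$.

\begin{thm}\label{lin}
Assume {\rm(H2)} and let $T>0$.
\begin{itemize}
\item[(i)] If {\rm(H1)} holds and $V_0\in C^\infty(J\times\overline\Omega)$ is Gevrey in $y$ on $\Sigma'$, then $\dim\mathcal N_T(V_0+W)=\infty$ almost surely.
\item[(ii)] For almost every $V\in\mathcal V$ we have $\dim\mathcal N_T(V)=\infty$. In particular, the set of those $V\in\mathcal V$ which satisfy {\rm(H0)} is Haar null.
\item[(iii)] If $T>T_0$, then this Haar null set is a dense $G_\delta$ subset of $\mathcal V$.
\end{itemize}
\end{thm}
\begin{proof}
After shrinking and translating $\Sigma'$, we may assume that $\Sigma'\subset(-1,1)^n$. Choose an open cube $\Sigma$ with $\overline\Sigma\subset\Sigma'$. Multiply $V_0$ by a Gevrey cut-off function in $C_c^\infty(\Sigma')$ equal to $1$ near $\overline\Sigma$, and regard the product as a periodic function. Theorem \ref{inv}(b), with $a\ne0$, gives smooth solutions $\varphi_\ell$ which vanish for $y\notin\Sigma$. Extended by zero, they solve $\varphi''=\mathrm A(t)\varphi$ on $\Omega$ for the original potential $V_0+W$, and they vanish on $J\times\omega$. By Lemma \ref{dual}(i) and \eqref{asym}, the space $\mathcal N_T(V_0+W)$ contains a sequence which tends to zero weakly but not strongly. This proves (i).

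Assertion (ii) follows from (i), Lemma \ref{dual}(ii) and Definition \ref{haar}. For (iii), note that the polynomials in $t$ with coefficients in $C^\infty(\T;\mathcal G)$ are dense in $\mathcal V$. They satisfy (H0), by Theorem \ref{tataru} and Lemma \ref{dual}(i). The $G_\delta$ property is contained in Lemma \ref{dual}(ii).
\end{proof}

\begin{rem}
Some geometric assumption such as (H2) is needed. Under the geometric control condition, the solutions which vanish on $J\times\omega$ form a finite-dimensional space for every smooth $V$ \cite{BLR}. The Gevrey condition in $y$ was used in Step (3) of the proof of Theorem \ref{inv}, and we do not claim that (ii) holds in the whole of $C^\infty(J\times\overline\Omega)$. The exceptional set in (ii) may depend on $T$.
\end{rem}

\subsection{The semilinear system}
As in \cite{ASMD}, the system \eqref{sys} is called approximately controllable if the set $\mathcal K(T)$ of the values $x(T)$ of its mild solutions, over all controls, is dense in $\X$. We only need the formula which defines a mild solution on the last interval. At $t=T$ it reads
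\begin{equation}\label{mild}
\begin{split}
x(T)={}&\mathcal C(T,s_N)\rho_N(s_N,x(t_N^-))+\mathcal S(T,s_N)\rho_N'(s_N,x(t_N^-))\\
&+\int_{s_N}^T\mathcal S(T,s)\big[\mathrm Bu(s)+f(s,x_s)\big]\,\mathrm ds.
\end{split}
\end{equation}

\begin{thm}\label{semi}
Assume {\rm(H2)} and let $T>0$. For almost every $V\in\mathcal V$, no system \eqref{sys} satisfying {\rm(H3)} is approximately controllable. More precisely, $\mathcal K(T)$ lies within a bounded distance of a closed subspace of infinite codimension. The same holds almost surely for the potentials $V_0+W$ of Theorem \ref{lin}{\rm(i)}.
\end{thm}
\begin{proof}
The control term in \eqref{mild} equals $\mathrm L_T(\mathbf 1_{[s_N,T]}u)$, so it belongs to $\mathcal N_T(V)^\perp$. By (H3), the other terms are bounded independently of $u$ and $x$. Hence the orthogonal projection of $\mathcal K(T)$ onto $\mathcal N_T(V)$ is bounded, and Theorem \ref{lin} applies.
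\end{proof}

\section{Application}\label{appl}
We consider a two-dimensional counterpart of the example in \cite{ASMD}, with a potential in place of the drift and with a localized control.

\begin{Ex}
Let $\Omega=\T^2$, $0<\varepsilon_0<1$ and $\omega=\{(\xi,y):\varepsilon_0<|y|\le\pi\}$. The control thus acts everywhere except on a band of width $2\varepsilon_0$. Let $W$ be given by \eqref{W} with $\sigma_k=\delta\exp(-\log^2(2+|k|))$, $\delta>0$. Consider real solutions of
\begin{equation}\label{ex}
\left\{
\begin{aligned}
\partial_t^2x&=\Delta x-Wx+\mathbf 1_\omega u+k_0\cos\Big(\frac{2\pi t}T\Big)\sin x(t-r,\cdot),&&t\in\bigcup_{i=0}^N(s_i,t_{i+1}],\\
x(t,\cdot)&=\int_{\T^2}K_i(t,\cdot,z)\cos^2x(t_i^-,z)\,\mathrm dz,&&t\in(t_i,s_i],\ i=1,\dots,N,
\end{aligned}
\right.
\end{equation}
where $k_0\in\R$, $r>0$, and the kernels $K_i$ are real and of class $C^1$. During the impulses, the velocity is the time derivative of the second line. The history and the nonlocal conditions are arbitrary.
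\end{Ex}
Conditions (H1)--(H3) hold, and $T_0=2\varepsilon_0$. For the zero potential and $T>2\varepsilon_0$, Theorem \ref{tataru} gives (H0). However, for every $T$, $\delta$ and $\varepsilon_0$, Theorem \ref{lin} shows that (H0) fails with probability one for the potential $W$. By Theorem \ref{semi}, the system \eqref{ex} is almost surely not approximately controllable.

One can also exhibit targets which cannot be approached. Let $a\in C_c^\infty(-\varepsilon_0,\varepsilon_0)$ be real, nonzero and of Gevrey order $2$. By \eqref{green} and \eqref{asym}, almost surely there is a constant $C$ such that
\[
\Big|\int_{\T^2}(\mathrm L_Tu)\,e^{-i\ell\xi}a(y)\,\mathrm d\xi\,\mathrm dy\Big|\le\frac C\ell\norm{\mathrm L_Tu}_\X\qquad\text{for all }\ell\ge1\text{ and all }u.
\]
The size of the control does not appear on the right-hand side. For large $\ell$, the target $a(y)\cos(\ell\xi)$ is therefore almost orthogonal to every position that the linear system can reach from rest.

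\end{document}
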